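\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{^{\star}}
\newcommand{\tp}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{Solving Multi-Model MDPs with Limited Memory: A Staircase Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-model Markov decision process~(MMDP) describes $T$ decisions made in one of $M$ possible models. Markov policies are easy to deploy but forget the evidence about the model, while history-dependent policies can be very large. We determine what is gained in between, by policies with $K$ memory states. Our main result concerns communicating MMDPs whose models differ at the statistical scale $T^{-1/2}$. We show that the optimal return is asymptotically a \emph{step function} of the number of memory bits. Each full $\frac12\log_2T$ bits lets the policy follow one more direction of the Fisher information, and a fraction of this amount is worth nothing. The height of the $j$-th step is exactly the value of a Gaussian control problem in which the agent attends to $j$ signals at a time. We also settle the worst case over all MMDPs with returns in $[0,1]$. For each $M$, the loss caused by having only $K$ memory states is $\Theta(\min\{1,TK^{-2/(M-1)}\})$, and one backward sweep of dynamic programming attains this rate.
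\end{abstract}

\section{Introduction}

The parameters of a Markov decision process~(MDP) are rarely known exactly. A \emph{multi-model MDP}~(MMDP) represents this uncertainty by a distribution over $M$ models and evaluates a policy by its mean return~\cite{steimle,buchholz}. The best policy generally depends on the history, because past transitions carry evidence about the model. Most algorithms nevertheless compute Markov policies, which are simpler to inspect and deploy.

Su~\cite[Chapter~2]{su}, building on joint work with Petrik~\cite{supetrik}, develops the CADP algorithm for Markov policies. That work also shows that Markov policies can suffer linear regret against history-dependent ones, and it proposes policies with limited memory as a remedy. This proposal raises a question that comes before the design of any algorithm: how much return does a given amount of memory buy?

Our main contribution is an asymptotically exact answer for models that differ by order $T^{-1/2}$, where $T$ is the horizon. This is the scale at which learning and control compete throughout the horizon. Models that are much closer cannot be distinguished, and models that are much farther apart can be distinguished early. It is also the width of a posterior computed from order $T$ logged transitions, as in Bayesian offline reinforcement learning.

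One might expect the return to improve gradually with memory, since more memory stores the posterior more accurately. Table~\ref{tab:stair} shows that it does not. The return changes only when $K$ crosses one of the thresholds $T^{1/2},T,\dots,T^{(M-1)/2}$. For example, $T^{0.99}$ memory states are asymptotically no better than $T^{0.51}$, while $T^{1.01}$ states can be strictly better. The result also describes an optimal use of memory. The policy keeps $j$ running sums of statistics of the transitions, ignores all other evidence, and occasionally changes which statistics it sums.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
Memory states & Signals followed at a time & Limit of regret$/\sqrt T$\\
\midrule
$1\le K\ll T^{1/2}$ & $0$ & $V_{M-1}-V_0$\\
$T^{1/2}\ll K\ll T$ & $1$ & $V_{M-1}-V_1$\\
$T^{j/2}\ll K\ll T^{(j+1)/2}$ & $j$ & $V_{M-1}-V_j$\\
$T^{(M-1)/2}\ll K$ & $M-1$ & $0$\\
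\bottomrule
\end{tabular}
\caption{Regret of the best policy with $K$ memory states against the best history-dependent policy. The constants $V_j$ are given in Definition~\ref{def:plan}.}
\label{tab:stair}
\end{table}

Our second contribution is non-asymptotic and needs no assumption on the transition probabilities. When returns lie in $[0,1]$, the worst-case regret is of order $\min\{1,TK^{-2/(M-1)}\}$. Therefore, for small $\varepsilon$, the number of bits that is necessary and sufficient for $\varepsilon$-optimality is $\frac{M-1}{2}(\log_2(T/\varepsilon)\pm O(\log M))$.

The difficulty in both results is to rule out every other way of using the memory. We do so with one geometric argument. A policy with $K$ memory states has few value vectors, and we show that each value vector can raise the value function on only a thin set of model weights.

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:framework} defines the framework. Section~\ref{sec:stair} proves the staircase law, and Section~\ref{sec:worst} proves the worst-case bounds.

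\section{Related Work}\label{sec:related}

Limited memory has been studied in planning, statistics, and complexity theory. We describe the closest results and the techniques that we borrow.

\paragraph{Multi-model MDPs and POMDPs}
Raskin and Sankur~\cite{raskin} show that finite memory approximates the value of infinite-horizon problems with two models. Almost-sure reachability can require memory exponential in the number of models~\cite{vegt}. Point-based value iteration~\cite{pineau} solves MMDPs on belief grids whose size has an exponent $O(M)$~\cite{kwon}. Recent work studies the complexity of optimizing time-dependent controllers~\cite{bovy} and the optimality gap of finite-memory controllers in discounted POMDPs~\cite{kutay}. We are not aware of earlier matching bounds on the memory as a function of the horizon and the number of models.

\paragraph{Learning with finite memory}
Hypothesis testing with finite memory goes back to Cover and Hellman~\cite{cover,hellman}; see~\cite{berg} for a survey. The closest lower bounds concern the \emph{coin problem}. Approximating the majority of $T$ coin flips takes $\Omega(\log T)$ bits, and doing so for $k$ coins simultaneously takes $\Omega(k\log T)$ bits~\cite{bgw,multipass}. Braverman, Garg, and Zamir~\cite{bgz} show that detecting a bias $T^{-c}$ takes polynomially many states when $c>1/3$. The bounds for several coins fix the number of bits only up to a constant factor. The staircase is a statement about this factor and is not visible at that resolution.

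\paragraph{Quantization}
Compressing a \emph{single} observation about $M$ hypotheses to $K$ values loses $\Theta(K^{-2/(M-1)})$ in mutual information in the worst case~\cite{tal,kartowsky}. One-shot compression of a Bernoulli sample is also studied in~\cite{soltanalian}. The exponent $2/(M-1)$ is that of approximating convex bodies by polytopes~\cite{dudley,bronshtein}, and Lemma~\ref{lem:prune} adapts that argument. Our lower bound shows that no policy can prevent such losses from adding up over time.

\paragraph{Weak signals and attention}
Gaussian limits at the scale $T^{-1/2}$ are established for bandits with unlimited memory~\cite{kuang,adusumilli}. Economic models of attention assume that an agent divides a fixed budget among Gaussian sources~\cite{liang}. In our setting, a constraint on attention is derived from the memory limit, and it is a constraint on rank.

\paragraph{Geometric techniques}
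Our lower bounds slide a barrier until it touches the value function and then measure the set of contact points. This idea comes from the Alexandrov--Bakelman--Pucci estimate for elliptic equations~\cite{caffarelli,savin}. Smoothing a value function to obtain a barrier is standard in the analysis of Bellman equations~\cite{krylov}. Counting the local moves needed to imitate a diffusion appears in the maximum overhang problem~\cite{overhang} and its extension to lattices~\cite{florescu}.

\section{Framework: Multi-model MDPs with Limited Memory}\label{sec:framework}

\paragraph{Notation}
Random variables carry a tilde. The probability simplex in $\Real^M$ is $\Delta$, and $\Delta^\circ$ is its relative interior. We write $\odot$ for the componentwise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the semidefinite order. Gradients and Hessians are taken in $x$, and $X=\diag(x)$.

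\paragraph{MMDPs}
An MMDP has a horizon $T$, a set $\mathcal S$ of $S$ states, a finite set $\mathcal A$ of actions, an initial distribution $\mu$, and $M\ge2$ models with weights $\lambda\in\Delta$. Model $m$ has transition probabilities $p^m_t(s'\mid s,a)$ and rewards $r^m_t(s,a)$. The agent observes only the states and its own actions. An observable reward can be made a part of the state. The return of a policy is
\[
\rho(\pi)=\sum_{m}\lambda_m\,\E^{\pi,m}\Bigl[\sum_{t=1}^Tr^m_t(\tilde s_t,\tilde a_t)\Bigr].
\]

\paragraph{Policies with limited memory}
A policy in $\Pi_K$ keeps a memory state $k_t\in\{1,\dots,K\}$, starts with $k_1=1$, and uses arbitrary time-dependent maps
\[
a_t=\pi_t(s_t,k_t),\qquad k_{t+1}=\omega_t(s_t,k_t,s_{t+1}).
\]
Thus $\Pi_1$ is the class of Markov policies optimized by CADP. Let $\rho\opt_K=\max_{\pi\in\Pi_K}\rho(\pi)$. Randomizing the maps does not increase $\rho\opt_K$, because one can fix the best outcome of the random draws. For $K\ge S^T$, the value $\rho\opt_K$ equals the best history-dependent return $\rho\opt_\infty$. Following~\cite{su}, we measure regret against this benchmark:
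\[
R_T(K)=\rho\opt_\infty-\rho\opt_K .
\]
The \emph{value vector} $v_t(s,k)\in\Real^M$ of a policy lists, for each model, the expected reward from time $t$ onward in state $s$ with memory $k$. A policy in $\Pi_K$ has at most $SK$ value vectors at each time.

\paragraph{Communicating MDPs}
Let $p$ be a time-independent transition function that is \emph{communicating}, meaning that each state can be reached from every other. Let $\mathcal D$ be the set of decision rules $d\colon\mathcal S\to\mathcal A$ whose chain has a single recurrent class, and let $\nu_d$ be its stationary distribution. For a scalar, vector, or matrix function $c$ on $\mathcal S\times\mathcal A$, write
\[
c_d=\sum_s\nu_d(s)\,c(s,d(s)).
\]
We use the following standard facts for a scalar reward $c$~\cite[Chapters~8--9]{puterman}. The optimal average reward does not depend on the initial state, and the average-reward optimality equation has a solution. The optimal average reward equals $\max_{d\in\mathcal D}c_d$, since one can keep one recurrent class of an optimal rule and route all other states to it. The optimal $L$-step value function has span at most $D(\max c-\min c)$, where $D<\infty$ is the diameter~\cite[Section~4.3.1]{jaksch}. Its smallest entry is at most $L$ times the optimal average reward. Hence, for every policy and initial state,
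\begin{equation}\label{eq:span}
\E\Bigl[\sum_{t=1}^Lc(\tilde s_t,\tilde a_t)\Bigr]\le L\max_{d\in\mathcal D}c_d+D\,(\max c-\min c).
\end{equation}

\paragraph{Local MMDPs}
We now define the problems to which the staircase law applies.

\begin{definition}\label{def:local}
A \emph{local MMDP} consists of a communicating \emph{nominal} MDP $(p,r)$, distributions $\mu$ and $\lambda$, and vectors $\dot r(s,a),h(s,a,s')\in\Real^M$ with $\sum_{s'}p(s'\mid s,a)h(s,a,s')=0$. For a large horizon $T$ and $\sigma=T^{-1/2}$, its models are
\[
p^m(s'\mid s,a)=p(s'\mid s,a)\bigl(1+\sigma h_m(s,a,s')\bigr),\qquad r^m(s,a)=r(s,a)+\sigma\dot r_m(s,a).
\]
\end{definition}

Let the gain $g$ and the bias $b$ solve the optimality equation of the nominal MDP. Define the action gap, the first-order reward, and the Fisher information as
\begin{align*}
\gamma(s,a)&=g+b(s)-r(s,a)-\textstyle\sum_{s'}p(s'\mid s,a)\,b(s')\;\ge\;0,\\
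f(s,a)&=\dot r(s,a)+\textstyle\sum_{s'}p(s'\mid s,a)\,b(s')\,h(s,a,s')\;\in\Real^M,\\
F(s,a)&=\textstyle\sum_{s'}p(s'\mid s,a)\,h(s,a,s')h(s,a,s')\tp\;\in\Real^{M\times M}.
\end{align*}
The nominally optimal rules form the non-empty set $\mathcal D\opt=\{d\in\mathcal D\mid\gamma_d=0\}$.

\paragraph{The attention problem}
In the limit problem, the agent follows a rule $d$ and observes $j$ Gaussian signals that together carry no more information than $F_d$. Its controls are
\[
\mathcal U_j=\bigl\{(d,\Theta)\mid d\in\mathcal D\opt,\ \Theta\in\Real^{j\times M},\ \Theta\tp\Theta\preceq F_d\bigr\}.
\]
We write $\Theta_m$ for the $m$-th column of $\Theta$.

\begin{definition}\label{def:plan}
A \emph{rank-$j$ plan} of duration $\tau$ is a finite tree, which is empty if $\tau=0$. Otherwise, its root is a \emph{stage}, which consists of a duration $\zeta\in(0,\tau]$, a control $(d,\Theta)\in\mathcal U_j$, and a finite partition of $\Real^j$ into Borel cells whose boundaries have measure zero. Each cell has its own plan of duration $\tau-\zeta$. In model $m$, the stage pays $\zeta f_{d,m}$, draws an observation from $\mathcal N(\zeta\Theta_m,\zeta I)$, and continues with the plan of the observed cell. When $j=0$, there is no observation.

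The value vector $v\in\Real^M$ of a plan lists its expected total payment in each model. For $x\in\Real^M_+$, let $u_j(\tau,x)$ be the supremum of $\ip vx$ over rank-$j$ plans of duration $\tau$. Finally, let $V_j=u_j(1,\lambda)$.
\end{definition}

The vector $x$ plays the role of the adjustable model weights in CADP. Formally, the Bellman equation of this problem is
\[
\partial_\tau u_j=\max_{d\in\mathcal D\opt}\Bigl\{\ip{f_d}x+\tfrac12\bigl(\text{sum of the $j$ largest eigenvalues of }F_d^{1/2}X\,\nabla^2u_j\,XF_d^{1/2}\bigr)\Bigr\}.
\]
Such eigenvalue sums are known as truncated Laplacians~\cite{birindelli}. We give this equation only for intuition and do not use it in the proofs.

\section{The Staircase Law}\label{sec:stair}

The following theorem is our main result.

\begin{theorem}\label{thm:stair}
Fix a local MMDP, an integer $j\in\{0,\dots,M-1\}$, and memory sizes $K_T\ge1$.
\begin{enumerate}
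\item[(a)] If $K_T/T^{j/2}\to\infty$ or $j=0$, then $\liminf_{T\to\infty}(\rho\opt_{K_T}-Tg)/\sqrt T\ge V_j$.
\item[(b)] If $K_T/T^{(j+1)/2}\to0$ or $j=M-1$, then $\limsup_{T\to\infty}(\rho\opt_{K_T}-Tg)/\sqrt T\le V_j$.
\end{enumerate}
When the conditions of both parts hold,
\[
\rho\opt_{K_T}=Tg+\bigl(V_j+o(1)\bigr)\sqrt T,\qquad R_T(K_T)=\bigl(V_{M-1}-V_j+o(1)\bigr)\sqrt T .
\]
\end{theorem}

Part~(a) holds because $j$ counters with about $\sqrt T$ values each can simulate a rank-$j$ plan. For part~(b), we place an $M$-parameter family of barriers slightly above $u_j$. A policy that beats $V_j$ must cross all of them. If one value vector crossed many barriers, the value function would be flat in at least $M-1-j$ directions near the crossing points. Evidence in those directions would then be worthless, and the remaining $j$ directions are not enough to cross. We conclude that each value vector crosses a set of barriers of volume $O(\sigma^{j+3})$, while a policy has only $O(K\sigma^{-2})$ value vectors.

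We first remove the leading term of the return. The definitions of $\gamma$ and $f$ give
\[
r^m(s,a)=g-\gamma(s,a)+\sigma f_m(s,a)+b(s)-\sum_{s'}p^m(s'\mid s,a)\,b(s').
\]
The bias terms telescope in expectation. Hence, uniformly over policies,
\begin{equation}\label{eq:J}
\frac{\rho(\pi)-Tg}{\sqrt T}=J(\pi)+O(\sigma),\qquad
J(\pi)=\sigma^2\sum_m\lambda_m\E^{\pi,m}\Bigl[\sum_{t=1}^T\bigl(f_m-\sqrt T\,\gamma\bigr)(\tilde s_t,\tilde a_t)\Bigr].
\end{equation}

\subsection{Policies That Attain Each Step}

\begin{lemma}\label{lem:achieve}
Let $v$ be the value vector of a rank-$j$ plan of duration $1$. Under the condition of Theorem~\ref{thm:stair}(a), there are policies $\pi^T\in\Pi_{K_T}$ with $\liminf_TJ(\pi^T)\ge\ip v\lambda$.
\end{lemma}

\begin{proof}
It suffices to construct randomized policies. Let $\eta_T\to0$. The memory holds the current stage of the plan and a counter in $\eta_T\mathbb Z^j\cap[-\sqrt T/\eta_T,\sqrt T/\eta_T]^j$. The number of memory states is $O(T^{j/2}\eta_T^{-2j})$, which is at most $K_T$ for large $T$ if $\eta_T$ decreases slowly enough. When $j=0$, the time determines the stage, so one memory state suffices.

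A stage that occupies the interval $[\tau,\tau+\zeta]$ is run during steps $\lfloor\tau T\rfloor+1,\dots,\lfloor(\tau+\zeta)T\rfloor$. Let $(d,\Theta)$ be its control, and let $B=\Theta F_d^+$, where $F_d^+$ is the pseudoinverse. From $\Theta\tp\Theta\preceq F_d$ we get $BF_d=\Theta$ and $BF_dB\tp\preceq I$.

During the stage, the policy follows $d$. After each transition, it rounds $Bh(s_t,a_t,s_{t+1})$ randomly and without bias to a neighboring lattice point. It adds the result to the counter, unless the counter would leave its range. At the end of the stage, it multiplies the counter by $\sigma$ and adds independent $\mathcal N(0,\zeta(I-BF_dB\tp))$ noise. It then moves to the plan of the cell that contains the result and resets the counter to zero.

Fix a model $m$ and the first state of a stage. For any function $\psi$ on $\mathcal S$, the Poisson equation $\psi-\ip{\nu_d}\psi=(I-P_d)\chi$ has a solution, where $P_d$ is the nominal transition matrix of $d$. The transition matrix in model $m$ is $P_d+O(\sigma)$. The average of $\psi(\tilde s_t)$ over the stage is therefore $\ip{\nu_d}\psi+O(\sigma)$ plus an average of bounded martingale differences. So the state frequencies converge to $\nu_d$ in probability.

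Given the past, $h(\tilde s_t,\tilde a_t,\tilde s_{t+1})$ has mean $\sigma$ times the $m$-th column of $F(\tilde s_t,\tilde a_t)$ and covariance $F(\tilde s_t,\tilde a_t)+O(\sigma)$. By the martingale central limit theorem for bounded increments~\cite[Corollary~3.1]{hall}, $\sigma\sum_tBh(\tilde s_t,\tilde a_t,\tilde s_{t+1})$ converges in law to $\mathcal N(\zeta\Theta_m,\zeta BF_dB\tp)$. The scaled rounding errors have total variance $O(\eta_T^2)$. By Doob's inequality, the counter overflows with probability $O(\eta_T^2)$. The simulated observation thus converges in law to $\mathcal N(\zeta\Theta_m,\zeta I)$, and the probability of each cell converges to its probability in the plan.

The expectation of $\sigma^2\sum_tf_m(\tilde s_t,\tilde a_t)$ over the stage converges to $\zeta f_{d,m}$. The gap $\gamma(s,d(s))$ vanishes on the recurrent class of $d$. For large $T$, we have $p/2\le p^m\le2p$, so this class is closed in model $m$ and is reached in $O(1)$ expected steps. The gap term therefore contributes $O(\sigma)$ to $J$. Induction over the finite tree completes the proof.
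\end{proof}

\subsection{A Smooth Barrier}

The function $u_j$ need not be smooth, so we replace it by a smooth function that grows slightly faster.

\begin{lemma}\label{lem:barrier}
For each $\varepsilon>0$ there are $\eta>0$ and a continuous function $\varphi$ on $[0,1]\times\Real^M_+$ with the following properties. It is convex and positively homogeneous in $x$, it is $C^\infty$ where all $x_m>0$, and:
\begin{enumerate}
\item[(i)] $\varphi(0,\cdot)\ge0$ and $\varphi(1,\lambda)\le V_j+\varepsilon$.
\item[(ii)] $\partial_\tau\varphi\ge\ip{f_d}x+\frac12\tr(\Theta X\,\nabla^2\varphi\,X\Theta\tp)+\eta$ on $[0,1]\times\Delta^\circ$, for all $(d,\Theta)\in\mathcal U_j$.
\item[(iii)] On $[0,1]\times\Delta^\circ$, the matrix $X\,\nabla^2\varphi\,X$ is bounded, and $w\tp\nabla^2\varphi\,w\ge\eta\|w\|^2$ for all $w\perp\one$.
\item[(iv)] $\varphi(\tau,x)-\eta\sum_mx_m\log x_m$ is Lipschitz in $x\in\Delta$, uniformly in $\tau$.
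\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=u_j$ and $C_0=\max_{d\in\mathcal D}\|f_d\|_\infty$. Plans of duration $\tau$ have value vectors with $\|v\|_\infty\le C_0\tau$. So $u(\tau,\cdot)$ is convex, positively homogeneous, and $C_0\tau$-Lipschitz in $\|\cdot\|_1$. Truncating or extending a plan shows that $|u(\tau,x)-u(\tau',x)|\le C_0|\tau-\tau'|\,\|x\|_1$.

Fix $(d,\Theta)\in\mathcal U_j$ and $\zeta>0$. Let $\tilde\xi\sim\mathcal N(0,I)$ and $\tilde\Lambda_m=\exp(\sqrt\zeta\ip{\Theta_m}{\tilde\xi}-\zeta\|\Theta_m\|^2/2)$. This is the likelihood ratio of $\mathcal N(\zeta\Theta_m,\zeta I)$ to $\mathcal N(0,\zeta I)$ at $\sqrt\zeta\tilde\xi$. Then
\begin{equation}\label{eq:dp}
u(\tau+\zeta,x)\ge\zeta\ip{f_d}x+\E\bigl[u(\tau,x\odot\tilde\Lambda)\bigr].
\end{equation}
To see this, start a plan with this stage, and let the cells be the small cubes of a large cube together with its complement. In each small cube, continue with a plan that is nearly optimal for the weights $x\odot\Lambda$ at its center. Since value vectors are bounded, the values of these plans approach the right-hand side.

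Let $\eta\in(0,1)$. Let $(\tilde\zeta,\tilde y)$ have a $C^\infty$ density $q$ with compact support in $(0,\eta)\times(1-\eta,1+\eta)^M$ and with $\E[\tilde y]=\one$. Define $\bar u(\tau,x)=\E[u(\tau+\tilde\zeta,x\odot\tilde y)]$. This function is convex, homogeneous, and Lipschitz in $x$. It satisfies~\eqref{eq:dp}, and $|\bar u-u|\le3C_0\eta\|x\|_1$ for $\tau\le1$. For a positive vector $z$, a change of variables gives
\[
\bar u(\tau,x\odot z)=\iint u(\tau',x\odot y)\,q\Bigl(\tau'-\tau,\frac{y_1}{z_1},\dots,\frac{y_M}{z_M}\Bigr)\frac{d\tau'\,dy}{z_1\cdots z_M}.
\]
Hence $\bar u$ is $C^\infty$ for positive $x$. The Hessian of this expression in $z$ at $z=\one$ is $X\,\nabla^2\bar u\,X$, which is therefore bounded on $[0,1]\times\Delta^\circ$.

By convexity, $\zeta^{-1}[\bar u(\tau,x\odot\tilde\Lambda)-\bar u(\tau,x)-\ip{\nabla\bar u}{x\odot(\tilde\Lambda-\one)}]$ is non-negative. It converges to $\frac12\tilde\xi\tp\Theta X\,\nabla^2\bar u\,X\Theta\tp\tilde\xi$ as $\zeta\to0$. Since $\E[\tilde\Lambda]=\one$, Fatou's lemma and~\eqref{eq:dp} give
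\[
\partial_\tau\bar u\ge\ip{f_d}x+\tfrac12\tr(\Theta X\,\nabla^2\bar u\,X\Theta\tp).
\]
Finally, let $C_1=1+\max_{d\in\mathcal D}\tr F_d$ and
\[
\varphi(\tau,x)=\bar u(\tau,x)+\eta\sum_mx_m\log\frac{x_m}{\|x\|_1}+\eta\,(\log M+3C_0+C_1\tau)\,\|x\|_1 .
\]
On $\Delta^\circ$, the sum lies in $[-\log M,0]$ and has Hessian $X^{-1}-\one\one\tp$. Moreover, $0\preceq X(X^{-1}-\one\one\tp)X\preceq I$. Properties (ii)--(iv) follow, and (i) holds when $\eta$ is small enough.
\end{proof}

\subsection{Counting Value Vectors}

Fix $\varepsilon>0$, and take $\eta$ and $\varphi$ from Lemma~\ref{lem:barrier}. In this subsection, constants in $O(\cdot)$ may depend on the local MMDP and on $\varepsilon$. They do not depend on $T$, $K$, the policy, or the time. The first lemma groups the steps into blocks that are long enough for averages over states to apply.

\begin{lemma}\label{lem:block}
There is an integer $L$ for which the following holds, with $N=\lfloor T/L\rfloor$, $\delta=L\sigma^2$, and $\tau_i=i\delta$. For large $T$ and each $\pi\in\Pi_K$, there are sets $\mathcal V_0=\{0\},\mathcal V_1,\dots,\mathcal V_N$, each with at most $SK$ vectors of norm $O(1)$, such that the functions $W_i(x)=\max_{v\in\mathcal V_i}\ip vx$ satisfy
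\[
J(\pi)\le W_N(\lambda)+O(\sigma^2).
\]
Moreover, each $v\in\mathcal V_i$ with $i\ge1$ has a random vector $\tilde\Lambda=\one+O(\sigma)$ with $\E[\tilde\Lambda]=\one$ such that
\begin{equation}\label{eq:block}
\ip vx\le\E\bigl[W_{i-1}(x+\tilde z)-\tfrac12\tilde z\tp Q\tilde z\bigr]+\delta\bigl(\partial_\tau\varphi(\tau_i,x)-\tfrac\eta2\bigr)+O(\sigma^3),\qquad\tilde z=x\odot(\tilde\Lambda-\one),
\end{equation}
for all $x\in\Delta^\circ$ and all matrices $Q$ of rank at most $j$ with $0\preceq Q\preceq\nabla^2\varphi(\tau_i,x)$.
\end{lemma}

\begin{proof}
Let $\tau\in[0,1]$ and $x\in\Delta^\circ$, and let $0\preceq Q\preceq\nabla^2\varphi(\tau,x)$ have rank at most $j$. For a constant $G>0$, define the reward
\[
c(s,a)=\ip{f(s,a)}x+\tfrac12\tr\bigl(XQX\,F(s,a)\bigr)-G\,\gamma(s,a).
\]
By property (iii), its first two terms are bounded uniformly in $\tau$, $x$, and $Q$. We claim that, for $G$ large enough,
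\begin{equation}\label{eq:gain}
c_d\le\partial_\tau\varphi(\tau,x)-\eta\qquad\text{for all }d\in\mathcal D.
\end{equation}
First let $d\in\mathcal D\opt$. The matrix $F_d^{1/2}XQXF_d^{1/2}$ has rank at most $j$. Choose $Z\in\Real^{j\times M}$ with orthonormal rows whose span contains its range, and let $\Theta=ZF_d^{1/2}$. Then $(d,\Theta)\in\mathcal U_j$ and
\[
\tr(XQX\,F_d)=\tr(\Theta XQX\Theta\tp)\le\tr(\Theta X\,\nabla^2\varphi\,X\Theta\tp),
\]
so~\eqref{eq:gain} follows from (ii). For the finitely many $d\notin\mathcal D\opt$, we have $\gamma_d>0$. Property (ii) with $\Theta=0$ bounds $\partial_\tau\varphi$ from below, so one large $G$ gives~\eqref{eq:gain} for all $\tau$, $x$, and $Q$.

With $G$ fixed, $c$ is uniformly bounded. By~\eqref{eq:span}, we can choose one $L$ such that, in the nominal MDP and for every policy and initial state,
\begin{equation}\label{eq:Lsteps}
\E\Bigl[\sum_{t=1}^Lc(\tilde s_t,\tilde a_t)\Bigr]\le L\bigl(\partial_\tau\varphi(\tau,x)-\tfrac\eta2\bigr).
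\end{equation}

Now evaluate $\pi$ over the first $NL$ steps with the rewards $\sigma^2(f_m-G\gamma)$. Let $\mathcal V_i$ be the set of its value vectors when $iL$ of these steps remain. For $T\ge G^2$, these rewards are at least those in~\eqref{eq:J}. The omitted steps add at most $O(\sigma^2)$, which proves the bound on $J(\pi)$.

Take $v\in\mathcal V_i$. Run $\pi$ for $L$ steps in the \emph{nominal} MDP, from the time, state, and memory that define $v$. Let $\tilde v'\in\mathcal V_{i-1}$ be the value vector reached, and let $\tilde\Lambda_m=\prod_t(1+\sigma h_m(\tilde s_t,\tilde a_t,\tilde s_{t+1}))$ be the likelihood ratio of model $m$. A change of measure gives
\[
v_m=\E\Bigl[\tilde\Lambda_m\Bigl(\sigma^2\sum_t(f_m-G\gamma)(\tilde s_t,\tilde a_t)+\tilde v'_m\Bigr)\Bigr].
\]
Multiplying by $x_m$ and summing over $m$ yields
\[
\ip vx\le\sigma^2\,\E\Bigl[\sum_t\bigl(\ip fx-G\gamma\bigr)(\tilde s_t,\tilde a_t)\Bigr]+\E[W_{i-1}(x+\tilde z)]+O(\sigma^3).
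\]
The vectors $h(\tilde s_t,\tilde a_t,\tilde s_{t+1})$ are martingale differences in the nominal MDP, so
\[
\E[\tilde z\tp Q\tilde z]=\sigma^2\,\E\Bigl[\sum_t\tr\bigl(XQX\,F(\tilde s_t,\tilde a_t)\bigr)\Bigr]+O(\sigma^3).
\]
The last two displays and~\eqref{eq:Lsteps} with $\tau=\tau_i$ prove~\eqref{eq:block}.
\end{proof}

We now introduce the family of barriers. Call $y\in[0,\varepsilon]^M$ \emph{safe at $i$} if
\[
W_i(x)\le\varphi(\tau_i,x)+\ip yx\qquad\text{for all }x\in\Real^M_+ .
\]
For $i\ge1$ and $v\in\mathcal V_i$, let $\mathcal Y_i(v)$ be the set of $y$ that are safe at $i-1$ and have a positive \emph{excess}
\begin{equation}\label{eq:excess}
e(y)=\max_{x\in\Delta}\bigl\{\ip{v-y}x-\varphi(\tau_i,x)\bigr\}.
\end{equation}
These are the barriers that $v$ crosses. The next lemma is the key step of the proof.

\begin{lemma}\label{lem:volume}
For large $T$, the set $\mathcal Y_i(v)$ has outer volume $O(\sigma^{j+3})$. If $j=M-1$, it is empty.
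\end{lemma}

\begin{proof}
For $y\in\mathcal Y_i(v)$, let $x(y)$ be a maximizer in~\eqref{eq:excess}, which we call a \emph{contact point}. Write $H(x)=\nabla^2\varphi(\tau_i,x)$. Homogeneity gives $\ip{\nabla\varphi}x=\varphi$ and $H(x)x=0$.

\emph{Step 1: an inequality near each contact point.}
By (iv), the objective in~\eqref{eq:excess} is an $O(1)$-Lipschitz function minus $\eta\sum_mx_m\log x_m$. Moving mass from the largest coordinate to coordinate $m$ changes it at a rate of at least $\eta\log(1/(Mx_m))-O(1)$. Hence all contact points lie in a compact convex set $\Delta_0\subset\Delta^\circ$ that does not depend on $T$. The first-order condition then gives
\begin{equation}\label{eq:foc}
y=v-\nabla\varphi(\tau_i,x(y))-e(y)\,\one .
\end{equation}
Let $x=x(y)$, and let $w\in\Real^M$ satisfy $\|w\|=O(\sigma)$. Since $y$ is safe at $i-1$, we have $W_{i-1}(x+w)\le\varphi(\tau_i-\delta,x+w)+\ip y{x+w}$. A Taylor expansion at $(\tau_i,x)$ and~\eqref{eq:foc} give
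\begin{equation}\label{eq:touch}
W_{i-1}(x+w)\le\ip v{x+w}-e(y)\ip\one{x+w}+\tfrac12w\tp H(x)w-\delta\,\partial_\tau\varphi(\tau_i,x)+O(\sigma^3).
\end{equation}

\emph{Step 2: the excess is small.}
Substitute~\eqref{eq:touch} with $w=\tilde z$ into~\eqref{eq:block}. Since $\E[\tilde z]=0$, we obtain
\[
e(y)\le\tfrac12\E\bigl[\tilde z\tp(H(x)-Q)\tilde z\bigr]-\tfrac12\eta\delta+O(\sigma^3).
\]
Taking $Q=0$ shows that $e(y)=O(\sigma^2)$. If $j=M-1$, we may take $Q=H(x)$. This gives $e(y)<0$ for large $T$, so $\mathcal Y_i(v)$ is empty. From now on, let $j\le M-2$.

\emph{Step 3: the set of contact points is thin.}
Cover $\Delta_0$ by finitely many convex subsets of diameter at most $\varrho$, where the constant $\varrho$ is chosen below. Let $\mathcal X$ be the set of contact points in one of them. We claim that, for a suitable constant $C$, the set $\conv\mathcal X$ contains no disc of dimension $M-1-j$ and radius $C\sigma$.

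Suppose that it contains such a disc, with center $\bar x$ and directions spanning a subspace $U\perp\one$. Let $H=H(\bar x)$. By (iii), $H$ is positive definite on $U$. For $z\in\Real^M$, let $Pz$ be the point $z'\in U$ that minimizes $(z-z')\tp H(z-z')$. The map $P$ is linear, and
\[
z\tp Hz=(Pz)\tp H(Pz)+z\tp Qz,\qquad\text{where }Q=(I-P)\tp H(I-P).
\]
Hence $0\preceq Q\preceq H$. The kernel of $Q$ contains both $U$ and $\bar x\notin U$, so $Q$ has rank at most $j$. In addition, $\eta\|Pz\|^2\le\|H\|\,\|z\|^2$. We can therefore fix $C$, independently of $\varrho$, $\bar x$, and $U$, such that $\tilde z=\bar x\odot(\tilde\Lambda-\one)$ always satisfies $\|P\tilde z\|\le C\sigma$.

For each outcome, $\bar x+P\tilde z$ lies in the disc. It is thus a convex combination $\sum_l\alpha_lx_l$ of points $x_l\in\mathcal X$. With $w=(I-P)\tilde z$, we have $\bar x+\tilde z=\sum_l\alpha_l(x_l+w)$. Apply~\eqref{eq:touch} at each $x_l$ and drop the excess term, which is negative. Then use that $W_{i-1}$ is convex and that $\nabla^2\varphi$ and $\partial_\tau\varphi$ are Lipschitz on $[0,1]\times\Delta_0$. This yields
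\[
W_{i-1}(\bar x+\tilde z)\le\ip v{\bar x+\tilde z}+\tfrac12\tilde z\tp Q\tilde z-\delta\,\partial_\tau\varphi(\tau_i,\bar x)+O(\varrho\sigma^2+\sigma^3),
\]
where the hidden constant does not depend on $\varrho$. Substituting into~\eqref{eq:block} at $\bar x$ gives
\[
0\le-\tfrac12\eta L\sigma^2+O(\varrho\sigma^2+\sigma^3).
\]
This is false for a small constant $\varrho$ and large $T$, which proves the claim.

\emph{Step 4: volume.}
Suppose that $\conv\mathcal X$ has positive $(M-1)$-dimensional volume. By John's theorem~\cite{john}, it contains an open ellipsoid whose closure, dilated by the factor $M-1$, covers it. By Step~3, at most $M-2-j$ semi-axes of this ellipsoid exceed $C\sigma$. At least $j+1$ semi-axes are therefore $O(\sigma)$, and the others are $O(1)$. So in all cases $\conv\mathcal X$ has volume $O(\sigma^{j+1})$.

By Step~2, the pairs $(x(y),e(y))$ lie in a subset of $\Delta_0\times\Real$ of $M$-dimensional volume $O(\sigma^{j+1}\cdot\sigma^2)$. By~\eqref{eq:foc}, $\mathcal Y_i(v)$ lies in the image of this subset under an $O(1)$-Lipschitz map.
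\end{proof}

The theorem now follows by comparing volumes.

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Part~(a) follows from~\eqref{eq:J} and Lemma~\ref{lem:achieve} by taking the supremum over plans.

For part~(b), fix $\varepsilon>0$ and any $\pi\in\Pi_{K_T}$. By (i), every $y\in[0,\varepsilon]^M$ is safe at $0$. If $y$ is not safe at $N$, consider the first $i$ at which it is not safe. By homogeneity, $y\in\mathcal Y_i(v)$ for some $v\in\mathcal V_i$. If $j=M-1$, this is impossible. Otherwise, by Lemma~\ref{lem:volume}, such $y$ fill a volume of at most
\[
N\cdot SK_T\cdot O(\sigma^{j+3})=O\bigl(K_T/T^{(j+1)/2}\bigr),
\]
which is less than $\varepsilon^M$ for large $T$. In both cases, some $y$ is safe at $N$. Since $\tau_N\to1$,
\[
J(\pi)\le W_N(\lambda)+o(1)\le\varphi(\tau_N,\lambda)+\varepsilon+o(1)\le V_j+2\varepsilon+o(1),
\]
uniformly in $\pi$. This proves~(b). Applying both parts with $j=M-1$ and $K_T=S^T+T^M$ gives $\rho\opt_\infty=Tg+(V_{M-1}+o(1))\sqrt T$, and the formula for the regret follows.
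\end{proof}

\subsection{All Steps Occur}

Some of the values $V_j$ coincide in particular problems. The next proposition shows that none of the $M-1$ thresholds can be removed in general.

\begin{proposition}\label{prop:steps}
For each $M\ge2$, there is a local MMDP with $V_0<V_1<\dots<V_{M-1}$.
\end{proposition}

\begin{proof}
Let $\kappa\in(0,1)$. In each step, $M$ coins are flipped, and model $m$ biases coin $m$. That is, $\mathcal S=\{-1,1\}^M$, the nominal transitions are uniform, and $h_m(s,a,s')=\kappa s'_m$. The weights $\lambda$ are uniform. An action is a forecast from a finite $\kappa^2$-net of $\Delta$, with $r=0$ and $\dot r_m(s,a)=2a_m-\|a\|^2$. We may take $b=0$. Then every rule lies in $\mathcal D\opt$, $F_d=\kappa^2I$, and $\ip{f(s,a)}x=\|x\|^2-\|x-a\|^2$ for $x\in\Delta$. We show that
\begin{equation}\label{eq:example}
V_j=\frac1M+\frac{j\kappa^2}{2M^2}+O(\kappa^3),
\end{equation}
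where the hidden constant depends only on $M$. A small $\kappa$ then proves the claim.

For a given plan, let $\tilde x_\tau$ be the posterior given the exact observations of all stages completed by time $\tau$. The value of the plan is at most $\int_0^1\E\|\tilde x_\tau\|^2\,d\tau$, and $\|\tilde x_\tau\|^2=1/M+\|\tilde x_\tau-\lambda\|^2$.

Consider a stage with posterior $x$, duration $\zeta$, and matrix $\Theta$, so that $\|\Theta\|\le\kappa$. It adds $\sqrt\zeta\,\Theta\tp\tilde\xi+O(\zeta\kappa^2)$ to the log-likelihoods, where $\tilde\xi\sim\mathcal N(0,I)$. As a function of this increment, the new posterior $\tilde x'$ has derivative $X-xx\tp$ at zero and uniformly bounded second derivatives. Therefore, with the Frobenius norm,
\[
\E\|\tilde x'-x\|^2=\zeta\,\|\Theta(X-xx\tp)\|_{\mathrm F}^2+O(\zeta\kappa^3).
\]
The posterior is a martingale, so these terms add up over the stages. In particular, $\E\|\tilde x_\tau-\lambda\|=O(\kappa)$. Replacing $x$ by $\lambda$ in every term thus changes the expected total by $O(\kappa^3)$.

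At $x=\lambda$, the matrix $X-xx\tp$ is $1/M$ times the orthogonal projection onto $\one^\perp$. The squared norm is then at most $j\kappa^2/M^2$. Hence $\E\|\tilde x_\tau-\lambda\|^2\le\tau j\kappa^2/M^2+O(\kappa^3)$, and integration gives the upper bound in~\eqref{eq:example}.

For the lower bound, use equal stages of duration at most $\kappa$, and let $\Theta/\kappa$ have orthonormal rows orthogonal to $\one$. The bound on the squared norm is then an equality. Always forecast the net point closest to the posterior. With sufficiently fine cells, this plan attains the upper bound up to $O(\kappa^3)$.
\end{proof}

\section{Worst-case Error Bounds}\label{sec:worst}

We now drop the local scaling and allow arbitrary time-dependent models. Call an MMDP \emph{normalized} if, in each model and under each policy, the expected remaining reward from each time and state lies in $[0,1]$. Throughout this section, $n=M-1$.

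\begin{theorem}\label{thm:worst}
There is an absolute constant $c>0$ such that, for all $M\ge2$, $T\ge5$, and $K\ge1$,
\[
\frac{c}{M^4}\min\bigl\{1,\;TK^{-2/(M-1)}\bigr\}\;\le\;\sup R_T(K)\;\le\;\min\bigl\{1,\;47\,TK^{-2/(M-1)}\bigr\}.
\]
The supremum is over normalized MMDPs with $M$ models and horizon $T$.
\end{theorem}

In particular, $\lceil(47T/\varepsilon)^{(M-1)/2}\rceil$ memory states always suffice for regret $\varepsilon$, regardless of the numbers of states and actions. For $\varepsilon<c/M^4$, some MMDPs need $(cT/(M^4\varepsilon))^{(M-1)/2}$ memory states.

\subsection{Algorithm}

The upper bound follows from value iteration on vectors~\cite{smallwood} combined with the following pruning rule.

\begin{lemma}\label{lem:prune}
Each non-empty finite set $\mathcal C\subset[0,1]^M$ has a subset $\mathcal V$ of at most $K$ vectors such that
\[
\max_{v\in\mathcal V}\ip vx\ge\max_{v\in\mathcal C}\ip vx-47K^{-2/n}\qquad\text{for all }x\in\Delta.
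\]
\end{lemma}

\begin{proof}
Let $\eta=5\mathrm eK^{-1/n}$, so that $\eta^2/4\le47K^{-2/n}$. If $\eta>2$, any single vector works. Otherwise, choose a maximizer $v(x)\in\mathcal C$ for each $x\in\Delta$, and define
\[
z_m(x)=nx_m+v_m(x)-v_M(x)+1,\qquad m=1,\dots,n.
\]
These numbers are non-negative, and their sum is at most $3n$. In the grid of side $\eta$, the number of cubes that contain a point $z(x)$ is thus at most
\[
\binom{\lfloor3n/\eta\rfloor+n}{n}\le\bigl(\mathrm e\,(3/\eta+1)\bigr)^n\le(5\mathrm e/\eta)^n=K.
\]
For each such cube, choose one $x'$ with $z(x')$ in it and keep $v(x')$.

Let $z(x)$ and $z(x')$ share a cube, and let $w=v(x)-v(x')$. Since $\ip w{x'}\le0$ and $x-x'\perp\one$,
\[
\ip wx\le\ip w{x-x'}=\sum_{m=1}^n(w_m-w_M)(x_m-x'_m)\le\sum_{m=1}^n\frac{(z_m(x)-z_m(x'))^2}{4n}\le\frac{\eta^2}4 .
\]
The second inequality is $\alpha\beta\le(\alpha+\beta)^2/4$ with $\alpha=w_m-w_M$ and $\beta=n(x_m-x'_m)$.
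\end{proof}

Algorithm~\ref{alg:prune} applies this rule once for each time and state. There, $r_t(s,a)$ and $p_t(s'\mid s,a)$ denote vectors indexed by the models.

\begin{algorithm}[h]
\caption{Dynamic programming with $K$ memory states}\label{alg:prune}
\textbf{Input}: normalized MMDP, memory size $K$\\
\textbf{Output}: policy $\pi\in\Pi_K$
\begin{algorithmic}[1]
\STATE $\mathcal V_{T+1}(s)\gets\{0\}$ for all $s\in\mathcal S$
\FOR{$t=T,\dots,1$ and $s\in\mathcal S$}
\STATE $\mathcal C\gets\{r_t(s,a)+\sum_{s'}p_t(s'\mid s,a)\odot v^{s'}\mid a\in\mathcal A,\ v^{s'}\in\mathcal V_{t+1}(s')\}$
\STATE $\mathcal V_t(s)\gets$ the subset of $\mathcal C$ from Lemma~\ref{lem:prune}, listed with the best vector for $\lambda$ first
\STATE $\pi_t(s,k),\ \omega_t(s,k,s')\gets$ the action $a$ and the index of $v^{s'}$ that generate the $k$-th vector
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:worst}]
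By construction, $\mathcal V_t(s)$ consists of value vectors of the returned policy. The optimal history-dependent value for weights $x\in\Real^M_+$ satisfies $W\opt_{T+1}=0$ and
\[
W\opt_t(s,x)=\max_a\Bigl\{\ip{r_t(s,a)}x+\sum_{s'}W\opt_{t+1}\bigl(s',x\odot p_t(s'\mid s,a)\bigr)\Bigr\}.
\]
Since $\sum_{s'}\|x\odot p_t(s'\mid s,a)\|_1=\|x\|_1$, backward induction and Lemma~\ref{lem:prune} give
\[
\max_{v\in\mathcal V_t(s)}\ip vx\ge W\opt_t(s,x)-47\,(T-t+1)K^{-2/n}\|x\|_1 .
\]
Take $t=1$ and $x=\lambda$, and average over $s\sim\mu$. The bound $R_T(K)\le1$ follows from normalization.
\end{proof}

\subsection{Lower Bound}

The analysis above pays the pruning error at every step. We show that this cannot be avoided, using a quantitative version of Lemma~\ref{lem:volume} with quadratic barriers.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:worst}]
In this proof, set
\[
N=\Bigl\lfloor\frac{T-3}2\Bigr\rfloor\ge\frac T6,\qquad\sigma^2=\frac{\min\{K^{-2/n},1/N\}}{1600^2\,n^3},\qquad\tau=N\sigma^2,\qquad\kappa=\frac1{50n},\qquad\beta_i=(1+\sigma^2)^i .
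\]
Then $\tau\le\kappa/50$, and $\beta_i+\kappa\le2$ for $i\le N$. Let $\mathcal B=[1/2,3/2]^n$, which has volume $1$.

\emph{Step 1: the MMDP.}
The models are $0,1,\dots,n$, with $\lambda_0=1/2$ and $\lambda_m=1/(2n)$ for $m\ge1$. The process starts in a hub state. It then moves $N+1$ times to a signal state $\Lambda\in\Real^n$ and back to the hub, regardless of the actions.

In model $0$, the signals are independent. The first signal $\tilde x_0$ is uniform on the cell centers of a fine regular grid on $\mathcal B$. Each of the other $N$ signals is $\one+\sigma\tilde\xi$, with $\tilde\xi$ uniform on $\{-1,1\}^n$. In model $m\ge1$, the probability of each signal $\Lambda$ is multiplied by $\Lambda_m$.

The only reward is paid at the last of these visits to the hub, at time $2N+3\le T$. The agent chooses $a$ from a fine grid on $[0,3]^n$. It receives $1-\|a\|^2/(9n)$ in model $0$ and $2a_m/9$ in model $m\ge1$. This MMDP is normalized. Let $\tilde x$ be the componentwise product of all signals, and let $\E$ denote the expectation in model $0$. A change of measure gives
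\begin{equation}\label{eq:instance}
\rho(\pi)=\frac12+\frac1{18n}\E\bigl[2\ip{\tilde a}{\tilde x}-\|\tilde a\|^2\bigr].
\end{equation}

\emph{Step 2: unlimited memory.}
Let $\tilde\Lambda_m$ be the product of the last $N$ signals in coordinate $m$. Using $1+N\alpha\le(1+\alpha)^N\le1+N\alpha+(N\alpha)^2$ for $0\le N\alpha\le1$, we get
\[
\E(\tilde\Lambda_m-1)^4=(1+6\sigma^2+\sigma^4)^N-4(1+3\sigma^2)^N+6(1+\sigma^2)^N-3\le56\tau^2 .
\]
Also, $(\tilde x_m-3)_+\le\frac32(\tilde\Lambda_m-2)_+\le\frac38(\tilde\Lambda_m-1)^2$. Hence $\sum_m\E(\tilde x_m-3)_+^2\le8n\tau^2\le\tau/200$. If the action grid is fine enough, the policy that chooses the action closest to $\tilde x$ achieves
\begin{equation}\label{eq:full}
\E\bigl[2\ip{\tilde a}{\tilde x}-\|\tilde a\|^2\bigr]=\E\|\tilde x\|^2-\E\|\tilde x-\tilde a\|^2\ge\beta_N\,\E\|\tilde x_0\|^2-\tau/100 .
\end{equation}

\emph{Step 3: barriers.}
Fix $\pi\in\Pi_K$. Suppose that it is at the hub with memory $k$ and that $i\le N$ signals remain, with product $\tilde\Lambda$. For $x\in\Real^n$, define
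\[
\ell_{i,k}(x)=\E\bigl[2\ip{\tilde a}{x\odot\tilde\Lambda}-\|\tilde a\|^2\bigr],\qquad W_i(x)=\max_{k\le K}\ell_{i,k}(x).
\]
Each $\ell_{i,k}$ is affine with gradient in $[0,6]^n$, and $W_i(x)\le\beta_i\|x\|^2$. Conditioning on the next signal gives
\begin{equation}\label{eq:onestep}
\ell_{i,k}(x)\le\E\bigl[W_{i-1}(x+\sigma x\odot\tilde\xi)\bigr].
\end{equation}
For $y\in\mathcal B$, define
\[
\psi_{i,k}(y)=\max_{x\in\Real^n}\bigl\{\ell_{i,k}(x)-\beta_i\|x\|^2-\kappa\|x-y\|^2\bigr\}+\frac{i\sigma^2}8,\qquad
\Psi_i(y)=\max\Bigl\{0,\max_{i'\le i,\;k\le K}\psi_{i',k}(y)\Bigr\}.
\]
Note that $\Psi_0=0$. Fix $i\ge1$ and $k$, and write $\ell=\ell_{i,k}$. Let $\mathcal Y$ be the set of $y\in\mathcal B$ with a positive excess $e(y)=\psi_{i,k}(y)-\Psi_{i-1}(y)$. The maximizer in $\psi_{i,k}(y)$ is
\begin{equation}\label{eq:xy}
x(y)=\frac{\nabla\ell/2+\kappa y}{\beta_i+\kappa}.
\end{equation}
For $y\in\mathcal Y$, we have $\psi_{i,k}(y)>0$. So $\kappa\|x(y)-y\|^2\le\tau/8$, and thus $\|x(y)-y\|\le1/20$. Every point $x\in\conv x(\mathcal Y)$ therefore satisfies
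\begin{equation}\label{eq:box}
x_m^2\ge1/5\ \text{ for all }m,\qquad\|x\|^2\le3n .
\end{equation}
Let $y\in\mathcal Y$, $x=x(y)$, and $w\in\Real^n$. The definition of $\Psi_{i-1}$ and the exact expansion of a quadratic at its maximizer give
\begin{align*}
W_{i-1}(x+w)&\le\beta_{i-1}\|x+w\|^2+\kappa\|x+w-y\|^2+\Psi_{i-1}(y)-(i-1)\sigma^2/8,\\
\ell(x+w)+(\beta_i+\kappa)\|w\|^2&=\beta_i\|x+w\|^2+\kappa\|x+w-y\|^2+\psi_{i,k}(y)-i\sigma^2/8 .
\end{align*}
Subtracting the second line from the first yields
\begin{equation}\label{eq:quad}
W_{i-1}(x+w)+\sigma^2\beta_{i-1}\|x+w\|^2\le\ell(x+w)+(\beta_i+\kappa)\|w\|^2+\sigma^2/8-e(y).
\end{equation}
The left-hand side is convex in $x$. Hence~\eqref{eq:quad}, without the term $e(y)$, holds for all $x\in\conv x(\mathcal Y)$.

\emph{Step 4: the excess and the set $\mathcal Y$ are small.}
Take $w=\sigma x\odot\tilde\xi$ in~\eqref{eq:quad}. Then $\E\|w\|^2=\sigma^2\|x\|^2$ and $\beta_{i-1}\E\|x+w\|^2=\beta_i\|x\|^2$. With~\eqref{eq:onestep} and~\eqref{eq:box}, we get
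\[
e(y)\le\kappa\sigma^2\|x\|^2+\sigma^2/8\le\sigma^2/5 .
\]
Next, suppose that two points of $x(\mathcal Y)$ are at distance at least $4\sigma\sqrt n$. Let $\bar x$ be their midpoint, let $q$ be the unit vector along the segment between them, and let $\tilde z=\sigma\bar x\odot\tilde\xi$. Since $\|\tilde z\|\le2\sigma\sqrt n$, the point $\bar x+\ip{\tilde z}qq$ lies on the segment. Apply~\eqref{eq:quad} at this point with $w=\tilde z-\ip{\tilde z}qq$. By~\eqref{eq:box},
\[
\E\|w\|^2=\sigma^2\Bigl(\|\bar x\|^2-\sum_mq_m^2\bar x_m^2\Bigr)\le\sigma^2\bigl(\|\bar x\|^2-\tfrac15\bigr).
\]
Then~\eqref{eq:onestep} at $\bar x$ gives
\[
0\le(\beta_i+\kappa)\,\sigma^2\bigl(\|\bar x\|^2-\tfrac15\bigr)-\beta_i\sigma^2\|\bar x\|^2+\tfrac18\sigma^2\le\sigma^2\bigl(\tfrac3{50}-\tfrac15+\tfrac18\bigr)<0,
\]
which is a contradiction. By~\eqref{eq:xy}, the diameter of $\mathcal Y$ is thus at most $(2/\kappa)\cdot4\sigma\sqrt n=400\,n^{3/2}\sigma\le K^{-1/n}/4$. Its volume is at most $1/(4K)$.

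\emph{Step 5: summing over memory states and time.}
By Step~4,
\[
\int_{\mathcal B}(\Psi_i-\Psi_{i-1})\,dy\le K\cdot\frac{\sigma^2}5\cdot\frac1{4K}=\frac{\sigma^2}{20}\qquad\text{for }i=1,\dots,N.
\]
Choosing $x=y$ in the definition of $\psi_{N,k}$, we conclude that
\[
\int_{\mathcal B}\bigl(W_N(y)-\beta_N\|y\|^2\bigr)\,dy\le\int_{\mathcal B}\Psi_N\,dy-\frac\tau8\le-\frac{3\tau}{40}.
\]
The integrand on the left is Lipschitz, uniformly over policies. A sufficiently fine grid for the first signal therefore gives, for all $\pi\in\Pi_K$,
\[
\E\bigl[2\ip{\tilde a}{\tilde x}-\|\tilde a\|^2\bigr]\le\E[W_N(\tilde x_0)]\le\beta_N\,\E\|\tilde x_0\|^2-6\tau/100 .
\]
Comparing with~\eqref{eq:full} and using~\eqref{eq:instance}, we obtain $R_T(K)\ge\tau/(360n)$. The claim follows because $\tau\ge\min\{1,TK^{-2/n}\}/(6\cdot1600^2n^3)$.
\end{proof}

\section{Conclusion and Limitations}

We determined how the return of an MMDP depends on the memory of the policy. When the models differ at the statistical scale, memory is useful only in whole units of $\frac12\log_2T$ bits, and each unit lets the policy follow one more signal. In the worst case, the regret is of order $\min\{1,TK^{-2/(M-1)}\}$ for each $M$. Both results identify $\frac{M-1}2\log_2T$ bits as the leading-order cost of matching history-dependent policies.

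Our analysis has several limitations. Theorem~\ref{thm:stair} gives no rate of convergence. At a threshold $K=\Theta(T^{j/2})$, it shows only that the scaled return lies asymptotically between $V_{j-1}$ and $V_j$. The bounds in Theorem~\ref{thm:worst} differ by a factor of order $M^4$, and its hard instances use state and action sets that grow with $K$. Finally, we count only the memory carried between steps. As with Markov policies, the clock and the description of the policy are free, and we do not optimize the running time of Algorithm~\ref{alg:prune}.

Future work could describe the transition at each threshold and compute rank-$j$ plans efficiently. A natural approach is to run CADP on a state space augmented with $j$ counters and to optimize the tracked statistics together with the actions.

\end{document}
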